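# Discrete Noise Breaks the Last-Iterate Trade-off Curve of DP-SGD Without Alerting a Black-Box Auditor

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the $f$-DP curve of the last iterate of DP-SGD survives when Gaussian noise is replaced by its standard substitute, the discrete Gaussian. We study the quadratic instance on which Askin et al. benchmark their black-box auditor, run in exact arithmetic. For every rational learning rate and every noise grid, the true curve tends to zero as training continues, whereas the continuous curve stays above a fixed Gaussian curve. For fine grids we determine the horizon at which this happens, including its leading constant, and the curve throughout the transition. The horizon depends on the numerator and denominator of the learning rate. For rational learning rates below $1/2$ and fine grids, we also show that a nearest-neighbor auditor needs exponentially many samples in the number of iterations to see the collapse, and that a random starting point repairs the mechanism for all horizons.

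## 1 Introduction

The framework of $f$-differential privacy ($f$-DP) [1] describes a mechanism by the errors of the best test between two neighboring databases. It is particularly useful for noisy stochastic gradient descent (DP-SGD). If the loss is smooth and strongly convex and only the last iterate is released, the privacy loss stays bounded however long one trains [2–5].

These guarantees assume continuous noise. Naive floating-point samplers are unsafe [6], so careful implementations use the discrete Gaussian [7]. It satisfies the same concentrated-DP bound as the continuous Gaussian, and analyses that compose this bound carry over. Last-iterate guarantees are not obtained by composition, so they might not.

Black-box auditors are meant to find such gaps between an analysis and an implementation. Askin et al. [8] construct a general-purpose $f$-DP auditor and test it on a quadratic instance of DP-SGD, for which they compute the last-iterate curve $T_{SGD}$. We put discrete Gaussian noise into this benchmark and pursue two objectives:

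- **The true curve:** Is $T_{SGD}$ still approximately correct, and if not, what replaces it?
- **Auditing:** If $T_{SGD}$ is violated, does the auditor notice?

### Contributions

Let $\rho$ be the learning rate, write $1-\rho=a/b$ in lowest terms, and let $s$ be the noise scale in grid units.

1. For every rational $\rho$ and every grid, an explicit attack on one output has vanishing errors as the number of iterations $\tau$ grows (Theorem 4.2).
2. For $a\ge2$ and fine grids, the true curve is asymptotically
$$T_{SGD}\otimes G_{\sqrt{\tau/\tau^*}},\qquad \tau^*=\frac12\exp\Big(\frac{4\pi^2s^2\min\{1,2\rho\}}{b^2-a^2}\Big).$$
Discretization thus costs exactly one additional Gaussian mechanism (Theorem 4.3 and Corollary 4.4).
3. For $a\ge2$ and fine grids, the auditor of [8] accepts an almost unchanged claim unless its sample size is exponential in $\tau$. A Gaussian starting point restores the continuous guarantee for all horizons if $a\ge2$, and fails to do so if $a=1$ (Theorem 5.1 and Corollary 5.2).

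Every rational $\rho<1/2$ has $a\ge2$.

**Paper Organization.** Sec. 2 fixes the setting and Sec. 3 outlines the methods. Secs. 4 and 5 state the results for the two objectives. Sec. 6 gives a numerical example, Sec. 7 discusses earlier work, and Sec. 8 concludes. All proofs are in the Appendix.

## 2 Preliminaries

We write $e(x)=e^{2\pi ix}$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The characteristic function of $X$ is $\xi\mapsto\mathbb E\,e(\xi X)$.

### 2.1 Trade-off functions

The trade-off function $T(P,Q)$ maps $\alpha$ to the smallest type-II error of a level-$\alpha$ test of $P$ against $Q$. We extend it by zero beyond $1$. Following [1], we set
$$G_\mu=T(\mathcal N(0,1),\mathcal N(\mu,1)),\qquad T(P,Q)\otimes T(P',Q')=T(P\times P',Q\times Q').$$

### 2.2 DP-SGD with continuous and discrete noise

Fix a database $D=(x_1,\dots,x_r)\in[0,1]^r$, a batch size $1\le m<r$, a learning rate $\rho\in(0,1)$ and $\sigma>0$. Put $\lambda=1-\rho$. For the loss $\frac12(\theta-x)^2$, Algorithm 4 of [8] starts at $\theta_0=0$, iterates
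$$\theta_t=\lambda\theta_{t-1}+\rho\Big(\frac1m\sum_{i\in I_t}x_i+N_t\Big),$$
and releases $\theta_\tau$. The $I_t$ are independent uniform subsets of size $m$.

The *continuous mechanism* uses independent $N_t\sim\mathcal N(0,\sigma^2)$.

The *discrete mechanism* has an integer resolution $K\ge1$. Database entries are multiples of $1/K$, so minibatch means lie on the grid $(mK)^{-1}\mathbb Z$. The noise is drawn from this grid with weights proportional to $\exp(-z^2/2\sigma^2)$. Each step is therefore an ordinary discrete Gaussian mechanism followed by post-processing.

**Assumption 1.** We have $\lambda=a/b$ with coprime integers $1\le a<b$. The iterates are computed and released exactly.

This assumption is in force throughout. In the units $Y_t=(mK/\rho)\theta_t$, the discrete mechanism reads
$$Y_0=0,\qquad Y_t=\lambda Y_{t-1}+X_t,\qquad X_t=S_t+Z_t\in\mathbb Z .$$
Here $S_t=K\sum_{i\in I_t}x_i$, and $Z_t$ is a discrete Gaussian on $\mathbb Z$ with parameter $s=mK\sigma$. We denote the characteristic functions of $Z_t$, $S_t$ and $X_t$ by $\varphi$, $\chi_D$ and $\varphi_D=\varphi\chi_D$.

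For a pair $D,D'$, let $T_{\rm disc}$ and $T_{\rm cont}$ be the curves of the two mechanisms. The *benchmark pair* of [8] is
$$D=(0,\dots,0),\qquad D'=(1,0,\dots,0).$$
Its continuous curve is $T_{SGD}$. Conditioning on the minibatches shows that, for every $\tau$,
$$T_{SGD}\ge G_{\bar\mu},\qquad \bar\mu=\frac1{m\sigma}\sqrt{\frac{1+\lambda}{1-\lambda}}.\tag{1}$$

### 2.3 The auditor

The auditor of [8, Algorithm 2] selects a likelihood-ratio threshold from $n_1$ outputs by kernel density estimation. It trains a $k$-nearest-neighbor ($k$-NN) classifier for that threshold on $n_2$ samples. It then measures the classifier's errors $(\tilde\alpha,\tilde\beta)$ on $n_2$ fresh outputs per database. A claim $T^{(0)}$ is declared violated if
$$\tilde\beta+w<T^{(0)}(\tilde\alpha+w),\qquad w=\sqrt{\ln(4/\gamma)/(2n_2)},\tag{2}$$
where $\gamma$ is the permitted false detection rate.

## 3 Overview of Techniques

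Multiplication by $a/b$ shrinks the influence of early iterates on the real line, but it does not erase them arithmetically. The fractional part of $Y_\tau$ determines $Y_t \bmod b$ for every earlier $t$. We therefore regard the output as a long sequence of residues, followed by an integer part.

Given the past, each residue is almost uniform. We expand its conditional law as a sum over paths of frequencies and identify the dominant paths with a percolation identity. Each residue turns out to carry the same small amount of information, whatever the past. The martingale central limit theorem then produces the Gaussian factor, and the integer part produces the continuous curve.

For auditing, we show that this information is absent at all Euclidean scales above $\lambda^\tau$. This requires counting the frequencies $\xi$ whose orbit $(\lambda^j\xi)$ is rarely far from the integers. The classical Erdős–Kahane count loses a factor of order $\tau$ for each exceptional index. We describe the exceptional indices by divisibility, which reduces the loss to a constant per index.

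## 4 Goal 1: The True Trade-off Curve

### 4.1 What the last iterate remembers

**Lemma 4.1.** *Let $a^*$ be an integer with $aa^*\equiv1\pmod{b^\tau}$. For $1\le t\le\tau$,*
$$Y_t\equiv a\,(Y_{t-1}/b),\qquad Y_{t-1}/b\equiv a^*Y_t\pmod 1 .$$
*In particular, $Y_t\bmod1$ and $Y_{t-1}\bmod b$ determine each other, and $Y_t/b\equiv a^*(a^*b)^{\tau-1-t}Y_\tau\pmod1$ for $t<\tau$.*

An adversary who sees only the last iterate can thus compute
$$A_\tau=\frac1\tau\sum_{t=0}^{\tau-1}e(Y_t/b).$$

**Theorem 4.2.** *Fix $\rho,\sigma,r,m,K$ and take the benchmark pair. As $\tau\to\infty$, the statistic $A_\tau$ converges almost surely to different constants under $D$ and $D'$. Hence $T_{\rm disc}(\alpha)\to0$ for every $\alpha>0$.*

So no grid, however fine, preserves a guarantee like (1) for all horizons.

**Remark 1.** For large denominators, the last iterate reveals the whole trajectory. If all $|X_t|<b/2$, the residues $Y_t\bmod b$ determine $X_1,X_2,\dots$ in turn. For $b>2mK$, this condition fails with probability at most $2\tau\exp(-(b/2-mK)^2/2s^2)$.

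### 4.2 The critical horizon

Suppose $\rho\ne1/2$, so that $b\ge3$. Define $\omega_0=1/b$ and, for $j\ge1$,
$$\omega_j=\begin{cases}\lambda^j/b,&\rho>1/2,\\ -\rho\lambda^{j-1}/b,&\rho<1/2.\end{cases}$$
Set
$$H=\sum_{j\ge0}\omega_j^2=\frac{\min\{1,2\rho\}}{b^2-a^2},\qquad \delta=e^{-2\pi^2s^2H},\qquad\tau^*=\frac1{2\delta^2},\qquad \psi_D=\prod_{j\ge0}\chi_D(\omega_j).$$

**Theorem 4.3.** *Fix $\rho\neq1/2$, $\sigma,r,m$ and $B<\infty$. As $K\to\infty$,*
$$\sup_{\alpha\in[0,1]}\big|T_{\rm disc}(\alpha)-(T_{\rm cont}\otimes G_\mu)(\alpha)\big|\to0,\qquad\text{where }\ \mu=|\psi_D-\psi_{D'}|\sqrt{\tau/\tau^*}.$$
*The convergence is uniform over $1\le\tau\le B\tau^*$ and over all databases $D,D'$ with entries in $K^{-1}\mathbb Z\cap[0,1]$.*

Since $|\psi_D|\le1$, the continuous analysis is asymptotically valid for all databases as long as $\tau=o(\tau^*)$. The benchmark pair shows that this range cannot be extended.

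**Corollary 4.4.** *Let $a\ge2$, take the benchmark pair, and let $K\to\infty$.*

1. *If $\tau/\tau^*\to u<\infty$, then $\sup_\alpha|T_{\rm disc}(\alpha)-(T_{SGD}\otimes G_{\sqrt u})(\alpha)|\to0$.*
2. *If $\tau/\tau^*\to\infty$, then $T_{\rm disc}(\alpha)\to0$ for every $\alpha>0$.*

## 5 Goal 2: Auditing and Repair

### 5.1 Where the leak is hidden

By a *random start* we mean a secret $\theta_0\sim\mathcal N(0,\rho^2\sigma^2/(1-\lambda^2))$. It changes the output only by $\lambda^\tau\theta_0$.

**Theorem 5.1.** *If $a\ge2$, there are constants $C,c,s_0>0$, depending only on $\rho$, such that the following hold for all $s\ge s_0$, all $\tau\ge 1$ and every database.*

1. *With a random start, the outputs of the discrete and continuous mechanisms have total variation distance at most $Ce^{-cs^2}$.*
2. *With $\theta_0=0$, the probabilities that the two mechanisms assign to any union of $N$ intervals differ by at most $C(e^{-cs^2}+N\lambda^\tau)$.*

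*If $a=1$, then even with a random start the benchmark pair has $T_{\rm disc}(\alpha)\to0$ as $\tau\to\infty$, for every $K$ and every $\alpha>0$.*

Part 1 transfers every $f$-DP guarantee of the continuous mechanism, up to an error that does not depend on $\tau$. Part 2 limits every attack that thresholds or bins the raw output.

### 5.2 Consequence for the auditor

**Corollary 5.2.** *Let $a\ge2$ and $s\ge s_0$. There is a constant $C$, depending only on $\rho$, with the following property. Put $\Delta=C(e^{-cs^2}+n_2^2\lambda^\tau)$, and let the claim satisfy*
$$T^{(0)}(\alpha)\le\max\{0,\;T_{SGD}(\alpha+\Delta)-\Delta\}\quad\text{for all }\alpha.$$
*Then the auditor of Sec. 2.3, run on the discrete mechanism with $\theta_0=0$ and the benchmark pair, reports a violation with probability at most $\gamma$. This holds for every $n_1$ and every number of neighbors.*

For a fixed fine grid and large $\tau$, one output therefore identifies the database almost perfectly. Yet a claim close to $T_{SGD}$ passes the audit whenever $n_2=o(\lambda^{-\tau/2})$. This is compatible with the consistency theorem of [8], which concerns a fixed mechanism with a density.

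**Remark 2.** The confidence box of [8] is valid for any classifier. Replace $k$-NN by the rule that assigns $A_\tau$ to the nearer of its two limits. Then any fixed claim with $T^{(0)}(w)>w$ is rejected with probability tending to one as $\tau\to\infty$, at a sample size independent of $\tau$.

## 6 Numerical Example

The experiments in [8] use $\rho=\sigma=0.2$ and $m=5$. Thus $\lambda=4/5$ and $s=K$, and (1) gives $T_{SGD}\ge G_3$ for all horizons. Our formula gives $\tau^*=\frac12\exp(8\pi^2K^2/45)$:

| $K$ | 2 | 3 | 4 |
|---|---|---|---|
| $\tau^*$ | $5.6\cdot10^2$ | $3.6\cdot10^6$ | $7.8\cdot10^{11}$ |

These are values of an asymptotic formula, not finite-$K$ guarantees. Changing the learning rate from $0.2$ to $0.201$ requires a grid about $200$ times finer to keep the same $\tau^*$. The double-precision number nearest to $0.2$ has denominator $2^{54}$, which puts it in the regime of Remark 1.

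## 7 Related Work

Privacy amplification by iteration was introduced in [2]. Bounds independent of the horizon appear in [3, 4], and $f$-DP versions in [5]. All use continuous noise. Annamalai [9] showed that a specially designed non-convex loss can store information about earlier steps in the last iterate. In our setting the loss is quadratic, and the storage is caused by the noise grid.

The closest tools for our first goal come from lattice cryptography. A linear image of a discrete Gaussian is close to a discrete Gaussian once the noise exceeds the smoothing parameter [10] of the kernel lattice [11]. Related bounds for sums are used in private federated learning [12]. Here the smoothing condition asks that $\sum e^{-2\pi^2s^2|v|^2}$, taken over the nonzero dual vectors $v$, be small. The projected shifts of $(\omega_j)$ alone contribute at least $(\tau-1)\delta$. That approach therefore stops at horizons of order $\sqrt{\tau^*}$. Theorem 4.3 reaches $\tau^*$ and identifies the curve there.

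Limits of black-box privacy testing are studied in [13] and, for trade-off functions, in [14]. Recent auditors are sequential [15] or avoid distributional assumptions [16]. Corollary 5.2 shows that a hard instance for a practical auditor arises from combining two standard components.

The law of $\sum\lambda^jX_j$ generalizes a Bernoulli convolution, and we borrow several ideas from that subject. Theorem 4.2 and the case $a=1$ adapt Erdős's use of non-vanishing Fourier products [17]. Tracking nearest integers along an orbit is the Erdős–Kahane method; see [18]. Lemma A.3 is the classical argument for logarithmic Fourier decay at rational parameters, which goes back to Kershner [19]; see [20] for extensions. Absolute continuity for rational and algebraic parameters is treated in the recent preprints [21, 22]. Proposition A.4 belongs to the same circle of results, and we claim no priority for the absolute continuity it implies. We prove it directly because we need an error that is uniform in $\tau$ and exponentially small in $s^2$.

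## 8 Conclusion and Future Work

In last-iterate analyses, the discrete Gaussian can replace the continuous one only up to a finite horizon. We have determined that horizon and the curve around it for a quadratic benchmark. We have also shown that the resulting violation can escape a general-purpose auditor.

Our results concern one-dimensional quadratic losses and exact iterates. Rounding after each step defines a different mechanism, about which we make no claim. The sharp asymptotics also exclude $\rho=1/2$, where the two dominant types of path tie. Extensions to general strongly convex losses and to rounded iterates remain open.

## A Appendix

The constants $C,c>0$ may change from line to line. We write $\kappa=1/\lambda=b/a$.

### A.1 Facts about the discrete Gaussian

Poisson summation gives
$$\varphi(x)=\frac{\sum_{k\in\mathbb Z}e^{-2\pi^2s^2(x-k)^2}}{\sum_{k\in\mathbb Z}e^{-2\pi^2s^2k^2}}>0 .$$
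For $s$ larger than an absolute constant,
$$\varphi(x)\le3e^{-2\pi^2s^2\|x\|^2}\quad(x\in\mathbb R),\qquad 1\le\varphi(x)e^{2\pi^2s^2x^2}\le1+x^2e^{-s^2}\quad(|x|\le\tfrac13).\tag{3}$$
For the first bound, the numerator is at most $2e^{-2\pi^2s^2\|x\|^2}\sum_{k\ge0}e^{-2\pi^2s^2k^2}$. For the second, pair $k$ with $-k$ and apply $0\le\cosh y-1\le y^2e^{|y|}/2$ with $y=4\pi^2s^2kx$.

Together these bounds imply
$$\varphi(x)\le e^{-s^2\|x\|^2}\qquad(x\in\mathbb R).\tag{4}$$
We also use the subgaussian bound $\mathbb Ee^{uZ_t}\le e^{u^2s^2/2}$, valid for all real $u$ and all $s>0$ [7].

### A.2 Proofs for Goal 1 (The True Curve)

**Proof of Lemma 4.1.** The first congruence holds because $X_t\in\mathbb Z$. By induction, $Y_{t-1}/b\in b^{-\tau}\mathbb Z$. Multiplying the first congruence by $a^*$ therefore gives the second. In particular $Y_{t-1}\equiv a^*bY_t\pmod 1$, and iteration gives the last formula. $\square$

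**Proof of Theorem 4.2.** Extend $(X_t)$ to a two-sided i.i.d. sequence and put $\tilde Y_t=\sum_{j\ge0}\lambda^jX_{t-j}$. This process is stationary and ergodic, and $\tilde Y_t-Y_t=\lambda^t\tilde Y_0\to0$. By the ergodic theorem,
$$A_\tau\to A(D):=\prod_{j\ge0}\varphi_D(\lambda^j/b)\quad\text{a.s.}$$
For $D=(0,\dots,0)$, every factor is positive and equals $1-O(\lambda^{2j})$. Hence $A(D)>0$.

Under $D'$, the $j$-th factor is multiplied by $1-q+q\,e(K\lambda^j/b)$, where $q=m/r\in(0,1)$. These multipliers have modulus at most one, and strictly less than one for large $j$. So $|A(D')|<A(D)$. The test that assigns $A_\tau$ to the nearer limit has both errors tending to zero. $\square$

For the rest of this subsection, $\rho\ne1/2$ and $\sigma,r,m$ are fixed.

A *path of length $n$* is a sequence $\xi_0,\dots,\xi_n\in[-\frac12,\frac12)$ with $\xi_j=\lambda\xi_{j-1}+k_j/b$ for integers $k_1,\dots,k_n$. Exactly $b^n$ paths start at a given $\xi_0$. The *energy* of a path is $\sum_j\xi_j^2$.

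**Lemma A.1.** *There is $c>0$ such that the following holds for all large $n$. If a path of length $n$ starts at $k_0/b$ for an integer $k_0\ne0$ and differs from $\pm(\omega_0,\dots,\omega_n)$, then its energy is at least $H+c$.*

**Proof.** First let $k=(k_0,k_1,\dots)$ be any finitely supported integer sequence with $k_0\neq0$. Define $\xi_j=b^{-1}\sum_{i\le j}k_i\lambda^{j-i}$ for all $j\ge0$. Summing geometric series gives
$$\sum_{j\ge0}\xi_j^2=\frac{V(k)}{b^2-a^2},\qquad V(k)=\sum_{i,i'}k_ik_{i'}\lambda^{|i-i'|}.$$
Cut each link $(i,i+1)$ independently with probability $\rho$. This splits the indices into blocks, and $i,i'$ share a block with probability $\lambda^{|i-i'|}$. Hence
$$V(k)=\mathbb E\sum_{\text{blocks }I}\Big(\sum_{i\in I}k_i\Big)^2 .$$

*Case 1: $\sum_ik_i\ne0$.* Some block always has a nonzero sum. If the last nonzero entry has index $l\ge1$, cutting $(0,1)$ and $(l-1,l)$ produces two such blocks, so $V(k)\ge1+\rho^2$. Otherwise $V(k)=k_0^2$.

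*Case 2: $\sum_ik_i=0$.* Cutting a link $(i,i+1)$ with $k_0+\dots+k_i\ne0$ leaves a block with nonzero sum on each side. The link $(0,1)$ is of this kind. If there is a second one, then $V(k)\ge2(1-\lambda^2)=2\rho(1+\lambda)$. Otherwise $k=(k_0,-k_0,0,\dots)$ and $V(k)=2\rho k_0^2$.

The minimum of $V$ is therefore $\min\{1,2\rho\}$. It is attained only at $\pm(1,0,\dots)$ if $\rho>1/2$, and only at $\pm(1,-1,0,\dots)$ if $\rho<1/2$. These minimizers generate $\pm(\omega_j)$. Every other $k$ has energy at least $H+c_0$, for some $c_0>0$.

Now take a path as in the statement. Since $H\le1/3$, we may assume that its energy is at most $1$. Then $\xi_i^2\le1/n$ for some $1\le i\le n$. The sequence $(k_0,\dots,k_i,0,\dots)$ has energy at most $\sum_{j\le i}\xi_j^2+C/n$.

If this sequence is not a minimizer, the path has energy at least $H+c_0-C/n$. If it is a minimizer, there is a first $j\in(i,n]$ with $k_j\ne0$, and $|\xi_j|\ge1/b-n^{-1/2}$. The path then has energy at least $H-C/n+(1/b-n^{-1/2})^2$. $\square$

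**Conditioning on the fractional part.** Let $\mathcal F_t=\sigma(Y_t\bmod1)$. By Lemma 4.1,
$$\mathcal F_{t+1}=\sigma(Y_t\bmod b)\supseteq\mathcal F_t.$$
The field $\mathcal F_1$ is trivial, and $X_t$ is independent of $(Y_{t-1},\mathcal F_t)$. For $t\ge1$, each of the $b$ residues $Y_t\bmod b$ compatible with $\mathcal F_t$ has positive conditional probability. All databases thus have the same possible histories.

For $t\ge1$, define
$$\pi_t(\xi)=\mathbb E[e(\xi Y_t)\mid\mathcal F_t],\qquad R_t=\sum_{k\bmod b}e(-kY_t/b)\,\pi_t(k/b).$$
The summands depend only on $k\bmod b$, because $\pi_t(\xi+1)=e(Y_t)\pi_t(\xi)$. We have $\pi_1=\varphi_D$ and $|\pi_t|\le\varphi$.

For an integer $z$, the indicator of $b\mid z$ equals $b^{-1}\sum_{k\bmod b}e(kz/b)$. It follows that $R_t/b$ is the conditional probability, given $\mathcal F_t$, of the observed residue $Y_t\bmod b$. The same identity gives, for $t\ge2$,
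$$\pi_t(\xi)=\frac{\varphi_D(\xi)}{R_{t-1}}\sum_{k\bmod b}e(-kY_{t-1}/b)\,\pi_{t-1}(\lambda\xi+k/b).$$
Iterating this $n\le t-1$ times yields
$$\pi_t(\xi_0)=\frac1{R_{t-1}\cdots R_{t-n}}\sum_{\text{paths}}\pi_{t-n}(\xi_n)\prod_{j=0}^{n-1}\varphi_D(\xi_j)\prod_{j=1}^ne(-k_jY_{t-j}/b).\tag{5}$$

Let $J=\lceil2\ln s/\ln\kappa\rceil$, so that $\lambda^J\le s^{-2}$. Put
$$\zeta_t=\begin{cases}e(-Y_t/b),&\rho>1/2,\\ e(-(Y_t-Y_{t-1})/b),&\rho<1/2.\end{cases}$$

**Lemma A.2.** *As $K\to\infty$, the following hold uniformly in $t$, the database and the history.*

1. *For $t\ge1$, we have $|R_t-1|\le Ce^{-cs^2}$ and $\mathbb E[|Y_t|\mid\mathcal F_t]\le Cs$.*
2. *For $t>J$, we have $R_t=1+2\delta\,\mathrm{Re}(\psi_D\zeta_t)+o(\delta)$.*
3. *For $t\ge1$ and fixed $\xi$, we have $\pi_t(\xi/s)=\prod_{j=0}^{t-1}e^{-2\pi^2\lambda^{2j}\xi^2}\chi_D(\lambda^j\xi/s)+o(1)$.*

**Proof.** 1) The bound on $R_t$ follows from $|\pi_t|\le\varphi$ and (3). In particular, every residue has conditional probability at least $1/(2b)$.

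Choose $p\ge1$ with $\lambda(2b)^{1/p}<1$. Let $M_t$ be the maximum over histories of $\mathbb E[|Y_t|^p\mid\mathcal F_t]^{1/p}$. Conditioning on one more residue increases a $p$-th moment by a factor of at most $2b$. Also $(\mathbb E|X_t|^p)^{1/p}\le Cs$, since $0\le S_t\le mK=s/\sigma$. Minkowski's inequality gives
$$M_1\le Cs,\qquad M_t\le\lambda(2b)^{1/p}M_{t-1}+Cs.$$
Hence $\sup_tM_t\le Cs$.

For parts 2 and 3 we use (5) with $n=\min\{J,t-1\}$. By part 1, the prefactor is $1+o(1)$. By (3), a path contributes at most $3^{n+1}\exp(-2\pi^2s^2\cdot\text{energy})$ in modulus. The number $(3b)^{J+1}$ is bounded by a power of $s$. Finally, part 1 and the bound on $S_t$ give
$$|\pi_t(x)-1|+|\chi_D(x)-1|\le Cs|x|.\tag{6}$$

2) Here $n=J$. Insert (5) into the terms $k\not\equiv0$ of $R_t$. By Lemma A.1, all paths other than $\pm(\omega_j)$ together contribute $o(\delta)$. For the path $(\omega_j)$, the bounds (3), (6) and $\lambda^J\le s^{-2}$ give
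$$\prod_{j<J}\varphi(\omega_j)=\delta(1+o(1)),\qquad\prod_{j<J}\chi_D(\omega_j)=\psi_D+o(1),\qquad\pi_{t-J}(\omega_J)=1+o(1).$$
Its phase factors, including $e(-Y_t/b)$, multiply to $\zeta_t$. The path $(-\omega_j)$ contributes the complex conjugate.

3) Start at $\xi_0=\xi/s$. If a path has some $k_j\ne0$, then $|\xi_j|\ge1/(2b)$ at the first such index, once $s$ is large. These paths together contribute $o(1)$.

The remaining path is $\xi_j=\lambda^j\xi/s$. If $n=t-1$, it contributes $\prod_{j<t}\varphi_D(\lambda^j\xi/s)$, and (3) gives the claim. If $n=J<t-1$, then (6) shows that $\pi_{t-J}(\xi_J)=1+o(1)$. It also shows that the factors with $j\ge J$ in the stated product multiply to $1+o(1)$. Again (3) gives the claim. $\square$

**Proof of Theorem 4.3.** It suffices to show that every sequence of instances with $K\to\infty$ has a subsequence along which the claim holds. We may thus assume that the entries of $D$ and $D'$ converge, that $\mu\to\mu_0<\infty$, and that $\tau$ is constant or tends to infinity.

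We work under $D$ and mark quantities for $D'$ with a prime. The log-likelihood ratio of $Y_\tau$ is $\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\sum_{t=1}^{\tau-1}\ln(1+U_t),\qquad U_t=R_t'/R_t-1,$$
and $\Lambda_2$ is the conditional log-likelihood ratio of $Y_\tau$ given $\mathcal F_\tau$.

*Step 1: the residues.* The variable $U_t$ is $\mathcal F_{t+1}$-measurable, and $\mathbb E[U_t\mid\mathcal F_t]=0$. The terms with $t\le J$ contribute $O(Je^{-cs^2})=o(1)$ to $\Lambda_1$. For $t>J$, Lemma A.2 gives
$$U_t=2\delta\,\mathrm{Re}\big((\psi_{D'}-\psi_D)\zeta_t\big)+o(\delta).$$
Given $\mathcal F_t$, the variable $\zeta_t$ ranges over a rotation of the $b$-th roots of unity, each with probability $(1+o(1))/b$. Since $b\ge3$, the average of $(\mathrm{Re}\,z\zeta)^2$ over such a set is $|z|^2/2$. Therefore
$$|U_t|\le C\delta,\qquad\mathbb E[U_t^2\mid\mathcal F_t]=2\delta^2\big(|\psi_D-\psi_{D'}|^2+o(1)\big)\qquad(t>J).\tag{7}$$
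Since $\tau\delta^2\le B/2$, these conditional variances sum to $\mu_0^2+o(1)$.

We use the following form of the martingale central limit theorem [23, Ch. 3]. If the increments are bounded by constants tending to zero, and the sum of their conditional variances converges in probability to a constant $\mu_0^2$, then their sum converges in law to $\mathcal N(0,\mu_0^2)$.

This applies to $\sum_{t>J}U_t$. Moreover, $\sum_{t>J}(U_t^2-\mathbb E[U_t^2\mid\mathcal F_t])$ has variance $O(\tau\delta^4)=o(1)$, and $\sum_{t>J}|U_t|^3=O(\tau\delta^3)=o(1)$. Expanding the logarithm gives
$$\Lambda_1\Rightarrow\mathcal N(-\mu_0^2/2,\mu_0^2).$$

*Step 2: the integer part.* The product in Lemma A.2(3) is the characteristic function of $Y_t/s$ for the continuous mechanism. That law is a Gaussian mixture with uniformly bounded means and a common variance in $[1,(1-\lambda^2)^{-1}]$. Along our subsequence, its densities at $t=\tau$ under $D$ and $D'$ converge in $L^1$ to continuous, strictly positive densities $g$ and $g'$.

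Given $\mathcal F_\tau$, the discrete output lies on a coset of $\mathbb Z$. For $y$ in this coset, Fourier inversion gives
$$s\Pr[Y_\tau=y\mid\mathcal F_\tau]=\int_{-s/2}^{s/2}\pi_\tau(\xi/s)\,e(-\xi y/s)\,d\xi .$$
By (3), the integrand has modulus at most $3e^{-2\pi^2\xi^2}$. By Lemma A.2(3) and dominated convergence, the integral is $g(y/s)+o(1)$, uniformly in $y$ and in the history. The same holds under $D'$ with $g'$.

Thus the conditional law of $Y_\tau/s$ converges weakly to $g$, uniformly in the history, and
$$\Lambda_2=\ln(g'/g)(Y_\tau/s)+o_P(1).$$
Since $\Lambda_1$ is $\mathcal F_\tau$-measurable, $\Lambda_1$ and $\Lambda_2$ are asymptotically independent.

*Step 3: the curves.* We have shown that the likelihood ratio converges in law to the likelihood ratio of the pair $g\times\mathcal N(0,1)$, $g'\times\mathcal N(\mu_0,1)$ under its first member.

For equivalent measures, $T(P,Q)(\alpha)$ is the integral over $[0,1-\alpha]$ of the quantile function of $dQ/dP$ under $P$. For $\alpha>0$, our quantile functions converge almost everywhere and are bounded by $1/\alpha$ on that interval. For $\alpha=0$, all the curves equal $1$. Hence $T_{\rm disc}\to T(g,g')\otimes G_{\mu_0}$ pointwise.

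The convergence is uniform because the curves are monotone and the limit is continuous. The same argument shows that $T_{\rm cont}\otimes G_\mu$ converges uniformly to this limit. $\square$

The next lemma is used for both goals.

**Lemma A.3.** *Let $a\ge2$. There is an integer $L\ge2$ such that, for every real $x$ with $\frac14\le|x|\le\kappa$ and every integer $n\ge1$, some $j\in[n,Ln]$ has $\|\kappa^jx\|\ge1/(2b)$.*

**Proof.** Choose $L$ with $a^{L-1}>2\kappa^2$, and suppose the claim fails. Let $z_j$ be the integer nearest to $\kappa^jx$. For $n\le j<Ln$ we have $|az_{j+1}-bz_j|<(a+b)/(2b)<1$, so $az_{j+1}=bz_j$. Hence $a^{(L-1)n}$ divides $z_n$.

Since $b\ge3$, we have $|\kappa^nx|>1/(2b)$, so $z_n\ne0$. But $|z_n|\le\kappa^{n+1}+1\le(2\kappa^2)^n<a^{(L-1)n}$, a contradiction. $\square$

**Proof of Corollary 4.4.** For the benchmark pair,
$$\psi_D=1,\qquad\psi_{D'}=\prod_{j\ge0}\big(1-q+q\,e(K\omega_j)\big).$$
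Let $l$ be the last index with $|K\omega_l|\ge1$. Then $l\to\infty$, $|K\omega_l|<\kappa$, and $K\omega_{l-j}=\kappa^jK\omega_l$ for $j<l$. Applying Lemma A.3 to disjoint windows shows that the number of indices $j$ with $\|K\omega_j\|\ge1/(2b)$ tends to infinity. Each contributes a factor of modulus at most $1-c$, so $\psi_{D'}\to0$. Part 1 now follows from Theorem 4.3.

For part 2, note that (7) does not require a bound on $\tau$. It gives $\mathbb E[\sqrt{1+U_t}\mid\mathcal F_t]\le1-c\delta^2$ for $t>J$. For $t\le J$, this expectation is at most $1$. The Hellinger affinity of the two laws on $\mathcal F_\tau$ is therefore at most $\exp(-c(\tau-1-J)\delta^2)\to0$. So the total variation distance tends to $1$. $\square$

### A.3 Proofs for Goal 2 (Auditing and Repair)

In this subsection, constants depend only on $\rho$. Define
$$\mathcal E(\xi)=\sum_{j\ge0}\|\lambda^j\xi\|^2 .$$

**Proposition A.4.** *Let $a\ge2$. For every $v\ge1$, the set $\{\xi\in\mathbb R:\mathcal E(\xi)\le v\}$ has Lebesgue measure at most $e^{Cv}$.*

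**Proof.** It suffices to treat $|\xi|<\kappa^N/2$ with a constant independent of $N$. Take such a $\xi$ with $\mathcal E(\xi)\le v$. For $0\le j\le N$, put $x_j=\lambda^{N-j}\xi$ and let $z_j$ be a nearest integer. Then $z_0=0$, and $z_N$ confines $\xi$ to an interval of length one. We count the possible sequences $(z_j)$.

*Step 1: an encoding.* Call $t\in[1,N]$ a *jump* if $d_t:=az_t-bz_{t-1}\ne0$. Since $ax_t=bx_{t-1}$,
$$|d_t|\le a\|x_t\|+b\|x_{t-1}\|<b.$$
Call $j$ a *mark* if it is a jump or $\|x_j\|\ge1/(2b)$. At most $4b^2v$ indices satisfy the latter condition. If $t$ is a jump, then $t$ or $t-1$ satisfies it. So there are at most $8b^2v$ marks.

The *slack* $h_t$ of a jump is the largest $h\in[0,N-t+1]$ such that $a^h$ divides $z_{t-1}$.

The ordered list of pairs $(h_t,d_t)$ determines $(z_j)$, even without the positions of the jumps. Indeed, let $t^-$ be the previous jump, or $0$ if there is none. Then $z_j=\kappa^{j-t^-}z_{t^-}$ for $t^-\le j<t$. Also, $t-1+h_t$ is the last $j\le N$ for which $\kappa^{j-t^-}z_{t^-}$ is an integer. Given the past, $h_t$ thus determines $t$, and $d_t$ then determines $z_t$.

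*Step 2: jumps with large slack.* For a jump with $h_t\ge1$, put $y^t_j=\kappa^{j-t+1}z_{t-1}$ for all $j\in\mathbb Z$. This is an integer for $t\le j<t+h_t$. The integer $y_t^t$ differs from $z_t$, and $x_t-y^t_t=\kappa(x_{t-1}-z_{t-1})$. Hence
$$\tfrac12\le|x_t-y_t^t|\le\tfrac\kappa2,\qquad x_j-y_j^t=\kappa^{j-t}(x_t-y^t_t).\tag{8}$$
Fix an integer $t_0\ge1$ with $\lambda^{t_0}\kappa/2\le1/4$. For $n\ge1$, let $\mathcal J_n$ be the set of jumps with $h_t>L^2n$. We claim:

- (i) For each $t\in\mathcal J_n$, there is a mark in $[t+n,t+Ln]$.
- (ii) No point lies in more than $t_0$ of the intervals $[t,t+Ln]$ with $t\in\mathcal J_n$.

For (i), apply Lemma A.3 to $x_t-y_t^t$, and use that $y^t_j$ is an integer throughout the window.

For (ii), it suffices to exclude $t,t'\in\mathcal J_n$ with $t_0\le t'-t\le Ln$. For such a pair, (8) gives $|x_t-y_t^{t'}|\le1/4$. Thus $x:=y_t^t-y_t^{t'}$ satisfies $1/4\le|x|\le\kappa$. Both $y^t_i$ and $y^{t'}_i$ are integers for $t'\le i\le t+L^2n$. So $\kappa^jx$ is an integer for all $j\in[t'-t,L(t'-t)]$, contradicting Lemma A.3.

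*Step 3: the total slack.* Let $g$ run over the lengths of the gaps between consecutive marks, with multiplicity. For $t\in\mathcal J_n$, consider the gaps between $t$ and the mark given by (i). They lie in $[t,t+Ln]$ and have total length at least $n$. By (ii),
$$n|\mathcal J_n|\le t_0\sum_{g\le Ln}g .$$
Summing over $n=2^i$ gives
$$\sum_{i\ge0}|\mathcal J_{2^i}|\le t_0\sum_gg\sum_{i:\,2^i\ge g/L}2^{-i}\le2Lt_0\cdot8b^2v .$$
A jump with $h_t\ge1$ belongs to at least $\log_2(h_t/L^2)$ of these sets. As there are at most $8b^2v$ jumps, it follows that $\prod_t(1+h_t)\le e^{Cv}$.

Each list that occurs therefore satisfies $1\le e^{2Cv}\prod_t(1+h_t)^{-2}$. The number of such lists is at most
$$e^{2Cv}\sum_{0\le l\le8b^2v}\Big(2b\sum_{h\ge0}(1+h)^{-2}\Big)^l\le e^{C'v}.\qquad\square$$

**Proof of Theorem 5.1.** Let $a\ge2$. By Proposition A.4, $\int e^{-p_0\mathcal E}<\infty$ for some $p_0$. If $|\xi|>1/3$, then some $\lambda^j|\xi|$ lies in $(\lambda/3,1/3]$, so $\mathcal E(\xi)\ge\lambda^2/9$. For $s^2\ge p_0$, this gives
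$$\int_{|\xi|>1/3}e^{-s^2\mathcal E(\xi)}d\xi\le e^{-(s^2-p_0)\lambda^2/9}\int e^{-p_0\mathcal E}\le Ce^{-cs^2}.\tag{9}$$

*Part 1.* In the units of $Y$, a random start is $G\sim\mathcal N(0,s^2/(1-\lambda^2))$. The noise in the output is
$$W=\sum_{j<\tau}\lambda^jZ_{\tau-j}+\lambda^\tau G.$$
Its characteristic function is
$$\prod_{j<\tau}\varphi(\lambda^j\xi)\prod_{j\ge\tau}e^{-2\pi^2s^2\lambda^{2j}\xi^2}.$$
For the continuous mechanism, the corresponding noise has the law of $G$.

By (4), both characteristic functions are at most $e^{-s^2\mathcal E(\xi)}$. By (3), they differ by at most $Ce^{-s^2}$ on $|\xi|\le1/3$. Fourier inversion and (9) show that the two densities differ by at most $Ce^{-cs^2}$ everywhere.

Both laws are subgaussian and put mass at most $2e^{-(1-\lambda^2)s^2/2}$ outside $[-s^2,s^2]$. After decreasing $c$, their total variation distance is at most $Ce^{-cs^2}$. Adding the independent data term $\sum_{j<\tau}\lambda^jS_{\tau-j}$ does not increase this distance.

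*Part 2.* Let $Y$ be the output of either mechanism with $\theta_0=0$. By the proof of part 1, $Y+\lambda^\tau G$ has density at most $C/s$. Let $I$ be an interval of length $\lambda^\tau s$, and let $I'$ be the concentric interval three times as long. Then
$$\Pr[Y\in I]\,\Pr[|G|\le s]\le\Pr[Y+\lambda^\tau G\in I']\le C\lambda^\tau .$$
Thus $\Pr[Y\in I]\le C\lambda^\tau$. Conditioning on $G$ and covering by such intervals gives, for every $y$,
$$\Pr\big[|Y-y|\le\lambda^\tau|G|\big]\le C\lambda^\tau\,\mathbb E[1+2|G|/s]\le C\lambda^\tau .$$
A union $A$ of $N$ intervals has at most $2N$ endpoints. Hence
$$\big|\Pr[Y\in A]-\Pr[Y+\lambda^\tau G\in A]\big|\le CN\lambda^\tau .$$
Apply this to both mechanisms and use part 1.

*The case $a=1$.* With a random start, $Y_\tau$ converges in law to $\tilde Y_0=\sum_{j\ge0}b^{-j}X_{-j}$, in the notation of the proof of Theorem 4.2. For $i\ge1$, we have $b^{i-1}\tilde Y_0\equiv\tilde Y_{-i}/b\pmod1$. By the ergodic theorem, $n^{-1}\sum_{i=1}^n e(b^{i-1}\tilde Y_0)$ converges almost surely to $A(D)$ under $D$ and to $A(D')\ne A(D)$ under $D'$.

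The two limit laws are therefore mutually singular. Total variation distance is lower semicontinuous under weak convergence, so the distance between the two output laws tends to $1$. $\square$

**Proof of Corollary 5.2.** Condition on the selected threshold and the training sample. On the real line, the ordering of the distances to the training points changes only at their pairwise midpoints. The classifier's rejection probability is therefore constant on each of $O(n_2^2)$ intervals, counting single points as intervals. Even with random tie-breaking, it is an average of indicators of unions of these intervals.

By Theorem 5.1(2), its errors $(\alpha,\beta)$ under the discrete mechanism are each within $\Delta$ of its errors under the continuous mechanism. The latter lie on or above $T_{SGD}$. Hence
$$\beta\ge\max\{0,\;T_{SGD}(\alpha+\Delta)-\Delta\}\ge T^{(0)}(\alpha).$$
By Hoeffding's inequality, $\alpha\le\tilde\alpha+w$ and $\beta\le\tilde\beta+w$ hold together with probability at least $1-\gamma$. On this event,
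$$\tilde\beta+w\ge\beta\ge T^{(0)}(\alpha)\ge T^{(0)}(\tilde\alpha+w),$$
so the detection condition (2) fails. $\square$
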